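\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{example}{\bf Example}
\newtheorem{remark}{\bf Remark}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cX}{{\cal X}}
\newcommand{\cY}{{\cal Y}}
\newcommand{\cL}{{\cal L}}
\newcommand{\cP}{{\cal P}}
\newcommand{\ep}{\varepsilon}
\newcommand{\pf}{\noindent{\bf Proof:}\ }
\newcommand{\fin}{\hfill$\blacksquare$\bigskip}
\title{\bf\Large On the Worst-case Convergence Speed of the Quantum Arimoto-Blahut Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Nakagawa, Takei and Hara proved, under four assumptions on the channel matrix, that a second-order truncation of the Arimoto-Blahut algorithm converges at the speed $1/N$, and they expected the same speed without those assumptions. We examine this expectation for the untruncated algorithm on finite-dimensional quantum channels. For the entanglement-assisted capacity it holds as an upper bound: for every channel, the iterates started at the maximally mixed state converge at the speed $O(1/N)$. For the quantum capacity it fails. Among degradable channels with input dimension $d\geq3$ and a nonsingular optimal output state, the worst-case order is exactly $N^{-\alpha}$ for the input state and $N^{-1-\alpha}$ for the capacity, where $\alpha=1/(2^{d-1}-1)$. Explicit channels attain both orders from the maximally mixed state. For the same class, we determine the order of the capacity error of every run in which it is polynomially larger than $1/N^2$. For an arbitrary degradable channel, the distance to the optimal set is $o(N^{-1/2^{d-1}})$.
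\end{abstract}

\section{Introduction}
In \cite{nak1}, \cite{nak2}, slow convergence of the Arimoto-Blahut algorithm was traced to the type-II indices, that is, the unused input symbols that satisfy the Kuhn-Tucker condition with equality. The speed $1/N$ was proved in \cite{nak2} for the second-order truncation of the algorithm. The assumptions held for $1.7\%$ of the channels tested there, but the experiments suggested the same speed for all of them.

In this paper, we ask how slow the algorithm itself can be, in the form in which it computes capacities of quantum channels \cite{ram}. The answer depends on the capacity. For the quantum capacity of a degradable channel with input dimension $d\geq3$, put $\alpha=1/(2^{d-1}-1)$, and call the channel {\it regular} if some optimal input has a nonsingular output. We prove the following.
\begin{itemize}
\item For every regular channel and every nonsingular initial state, the input state has error $O(N^{-\alpha})$ and the capacity has error $O(N^{-1-\alpha})$ (Theorem \ref{the:upper}). For every $d$, both orders are attained from the maximally mixed state (Theorem \ref{the:slow}).
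\item For each run on a regular channel, either the capacity error is $O(N^{-2+\kappa})$ for all $\kappa>0$, or its exact order is the solution of one scalar equation (Theorem \ref{the:order}).
\item Without regularity, the distance to the optimal set is $o(N^{-1/2^{d-1}})$ (Theorem \ref{the:all}).
\end{itemize}
In contrast, for the entanglement-assisted capacity of any channel, the run from the maximally mixed state has errors $O(1/N)$ and $O(1/N^2)$ (Theorem \ref{the:ea}). The same proof covers all classical channels.

The reason for the slowdown is that a type-II subspace can consist of up to $d-2$ layers, each controlled only by the square root of the previous one. The main step of the proof is to split the logarithm of the iterate into a convergent part and a growing part, and to follow a quadratic form of the growing part.

\section{Quantum Arimoto-Blahut algorithm}
\subsection{Degradable channel and channel capacity}
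Let $\cX$ be a Hilbert space of dimension $d$, and let $\Delta(\cX)$ be its set of states (density matrices). For Hermitian matrices we use $\ip XY=\tr XY$ and the corresponding norm $\|X\|$. For $X,Y\geq0$, put $S(X)=-\tr X\log X$ and $D(X\|Y)=\tr X(\log X-\log Y)$. We write $a\lesssim b$ if $a\leq cb$ for a constant $c$, and $a\asymp b$ if $a\lesssim b\lesssim a$. Constants may depend on the channel and the initial state. Estimates for sequences refer to large $N$.

Let $\Phi$ be a channel from $\cX$ to a finite-dimensional space $\cY$, with complementary channel $\Phi^c$ and adjoint $\Phi^\dagger$. We assume that $\Phi$ is {\it degradable}, i.e., $\Phi^c=\Theta\circ\Phi$ for a channel $\Theta$. After removing useless output dimensions, $\Phi(I)>0$ and $\Theta(I)>0$. For $\eta\geq0$ and $\omega>0$, define
\begin{align}
h(\eta)&=S(\eta)-S(\Theta\eta),\qquad G(\omega)=-\log\omega+\Theta^\dagger(\log\Theta\omega),\nonumber\\
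\Gamma(\eta\|\omega)&=D(\eta\|\omega)-D(\Theta\eta\|\Theta\omega)=\ip\eta{G(\omega)}-h(\eta).\label{eq:Gamma}
\end{align}
The data processing inequality gives $\Gamma\geq0$. The function $h$ is concave and positively homogeneous, and its gradient $G$ is invariant under scaling of $\omega$.

The coherent information is $I_c(\rho)=h(\Phi\rho)$, and the quantum capacity is \cite{dev}
\[
C=\max_{\rho\in\Delta(\cX)}I_c(\rho).
\]
Put $g(\rho)=C-I_c(\rho)$, and let $\Delta^\ast$ be the set of optimal states. Since $I_c$ is concave and vanishes on pure states, $C=0$ implies $I_c\equiv0$, and then the algorithm below does not move. So we assume $C>0$ until Section \ref{sec:ea}. Every optimal state then has rank at least $2$.

We call $\Phi$ {\it regular} if $\Phi\sigma>0$ for some $\sigma\in\Delta^\ast$. This corresponds to the positivity of the capacity-achieving output distribution of a classical channel. The state $\sigma$ may be singular and need not be unique.

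\subsection{Definition of the algorithm}
Starting from a state $\rho^0>0$, the algorithm of \cite{ram} is
\begin{align}
\log\rho^{N+1}=\log\rho^N+F(\rho^N)-C_NI,\qquad F(\rho)=\Phi^\dagger G(\Phi\rho),\label{eq:alg}
\end{align}
where $C_N$ is determined by $\tr\rho^{N+1}=1$. The number $C_N$ is the estimate of $C$, and the standard initial state is $I/d$. Put
\[
g_N=g(\rho^N),\qquad R_N=\sum_{k\geq N}g_k.
\]

\begin{lemma}{\rm\cite{ram}}\label{lem:basic}
We have $g_{N+1}\leq C-C_N\leq g_N$, and for $\sigma\in\Delta^\ast$,
\begin{align}
D(\sigma\|\rho^N)-D(\sigma\|\rho^{N+1})=C-C_N+\Gamma(\Phi\sigma\|\Phi\rho^N)\geq g_{N+1}.\label{eq:fejer}
\end{align}
Consequently $R_{N+1}\leq D(\sigma\|\rho^N)\leq D(\sigma\|\rho^0)$ and $g_N=o(1/N)$.
\end{lemma}
\pf For any state $\sigma$, the left side of (\ref{eq:fejer}) equals $I_c(\sigma)-C_N+\Gamma(\Phi\sigma\|\Phi\rho^N)$. Take $\sigma=\rho^N$ and $\sigma=\rho^{N+1}$, and use $\Gamma(\Phi\sigma\|\Phi\rho^N)\leq D(\sigma\|\rho^N)$. This gives $I_c(\rho^N)\leq C_N\leq I_c(\rho^{N+1})$, and hence (\ref{eq:fejer}). Finally, a summable nonincreasing sequence is $o(1/N)$.\fin

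\subsection{Kuhn-Tucker condition}
If the optimal output is singular, $F$ is not defined at the optimum. We show that a Kuhn-Tucker condition holds nevertheless. If $\omega,\eta$ are states and $\Pi$ is the support projection of $\omega$, first-order perturbation of the eigenvalues gives
\begin{align}
S((1-t)\omega+t\eta)=S(\omega)+\ip{\Pi^\perp}\eta\,t\log(1/t)+O(t),\quad t\downarrow0.\label{eq:logsing}
\end{align}

\begin{lemma}\label{lem:support}
Let $\Theta$ be any channel on $\cY$ with $\Theta(I)>0$, and let $\ip M\eta\geq h(\eta)$ for all $\eta\in\Delta(\cY)$.

{\rm(a)} Suppose that equality holds at a state $\omega$, and let $\Pi,Q$ be the support projections of $\omega,\Theta\omega$. Then every Kraus operator $K$ of $\Theta$ satisfies $K=QK\Pi+Q^\perp K\Pi^\perp$.

{\rm(b)} There is a state $\tau>0$ with $G(\tau)\leq M$.
\end{lemma}
\pf (a) We have $h((1-t)\omega+t\eta)-h(\omega)\leq t\ip M{\eta-\omega}$. Applying (\ref{eq:logsing}) to both entropies gives $\Pi^\perp\leq\Theta^\dagger Q^\perp$. The reverse inequality follows from $0\leq\Theta^\dagger Q^\perp\leq I$ and $\ip{\Theta^\dagger Q^\perp}\omega=0$. Thus $\Theta^\dagger Q^\perp=\Pi^\perp$ and $\Theta^\dagger Q=\Pi$, so $Q^\perp K\Pi=QK\Pi^\perp=0$.

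(b) We use induction on $\dim\cY$. Subtracting a nonnegative multiple of $I$ from $M$, we may assume equality at some $\omega$. By (a), $\Theta$ restricts to channels on $\Pi$ and $\Pi^\perp$ with orthogonal outputs. Let $G_1,G_2$ be their functions $G$. Among positive semidefinite matrices on $\Pi$, the point $\omega$ is an interior minimum of $\ip M\cdot-h$. Hence $\Pi M\Pi=G_1(\omega)$, which settles the case $\Pi=I$.

Otherwise, let $X$ be anti-Hermitian and off-diagonal with respect to $\Pi$, and put $\eta_t=e^{tX}\omega e^{-tX}$. By (a), $\Theta[X,\omega]$ is off-diagonal with respect to $Q$, so the eigenvalues of $\Theta\eta_t$ are those of $\Theta\omega$ up to $O(t^2)$. Therefore $h(\eta_t)=h(\omega)+o(t)$, and the two signs of $t$ give $\ip M{[X,\omega]}=0$. Every off-diagonal Hermitian matrix has the form $[X,\omega]$, so $M$ is block diagonal. By induction, $G_2(\tau')\leq\Pi^\perp M\Pi^\perp$ for a nonsingular state $\tau'$ on $\Pi^\perp$. Take $\tau=(\omega\oplus\tau')/2$.\fin

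We also need the universal recovery theorem, stated here with the trace norm in place of the fidelity.

\medskip
\noindent{\bf Theorem A} (\cite{jun}) {\it For a channel $\Theta$ and a state $\tau>0$, there is a channel $\cal R$ such that ${\cal R}\Theta\tau=\tau$ and $\Gamma(\eta\|\tau)\geq\frac14\|\eta-{\cal R}\Theta\eta\|_1^2$ for all states $\eta$.}
\medskip

Conversely, ${\cal R}\Theta\eta=\eta$ implies $\Gamma(\eta\|\tau)=0$, by data processing for $\cal R$.

\begin{theorem}\label{the:KT}
There is a state $\tau>0$ such that $Z\equiv CI-\Phi^\dagger G(\tau)\geq0$. For any such $\tau$,
\begin{align}
g(\rho)=\ip Z\rho+\phi(\rho),\qquad\phi(X)\equiv\Gamma(\Phi X\|\tau).\label{eq:KT}
\end{align}
Further, there is a real subspace $\cL\supset\ker\Phi$ of Hermitian matrices such that, whenever $\Phi X\geq0$,
\begin{align}
\phi(X)=0\ \text{ if }X\in\cL,\qquad\|AX\|^2\lesssim\phi(X)\tr X,\label{eq:growth}
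\end{align}
where $A$ is the orthogonal projection onto $\cL^\perp$.
\end{theorem}
\pf The relative interiors of $\Phi(\Delta(\cX))$ and $\Delta(\cY)$ both contain $\Phi(I/d)$. By Fenchel duality (\cite{roc}, Theorem 31.1), there is $M$ with $\ip M\cdot\geq h$ on $\Delta(\cY)$ and $\ip M\cdot\leq C$ on $\Phi(\Delta(\cX))$. Lemma \ref{lem:support} gives $\Phi^\dagger G(\tau)\leq\Phi^\dagger M\leq CI$. Equation (\ref{eq:KT}) follows from (\ref{eq:Gamma}). Put $\cL=\{X:{\cal R}\Theta\Phi X=\Phi X\}$. Then (\ref{eq:growth}) follows from Theorem A, its converse, and homogeneity.\fin

We fix $\tau,Z,\cL$ from now on. For every state, $\ip Z\rho+\|A\rho\|^2\lesssim g(\rho)$, and $\Delta^\ast$ consists of the states with $\ip Z\rho=0$ and $A\rho=0$.

\subsection{Type of subspace}
Let $P_0$ be the projection onto $\ker Z$. Given $P_k$, suppose that some $W\in\cL^\perp$ satisfies $0\neq P_kWP_k\geq0$. Choose such a $W=W_{k+1}$ with $P_kWP_k$ of the largest rank, and let $P_{k+1}$ be the projection onto the kernel of $P_kWP_k$ inside $P_k$. If there is no such $W$, put $P=P_k$ and call $k$ the {\it depth}.

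By induction, every optimal state is supported on each $P_k$. Hence $\Delta^\ast$ is the set of states in $\cL_P\equiv\{X\in\cL:X=PXP\}$. Among Hermitian matrices on $P$, the orthogonal complement of $\cL_P$ is $P\cL^\perp P$, which contains no nonzero positive semidefinite matrix. By separation, there is $\sigma^\circ\in\Delta^\ast$ with support $P$. Since $P$ has rank at least $2$, the depth is at most $d-2$.

The projections $P$, $P_0-P$ and $I-P_0$ correspond to the type-I, type-II and type-III indices of \cite{nak1}. For probability vectors the construction ends after at most one step, by linear programming duality. For matrices it can take longer.

Let $s$ be any integer not smaller than the depth, for instance $s=d-2$, and put
\[
\beta=\frac1{2^{s+1}},\qquad\alpha=\frac\beta{1-\beta}=\frac1{2^{s+1}-1}.
\]

\begin{lemma}\label{lem:error}
For $\rho\in\Delta(\cX)$, each of $(\tr P^\perp\rho)^{1/2}$, $\|\rho-P\rho P\|$, $\dist(P\rho P,\cL_P)$ and $\dist(\rho,\Delta^\ast)$ is $\lesssim g(\rho)^\beta$.
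\end{lemma}
\pf Write $g=g(\rho)$ and $\mu_k=\tr(I-P_k)\rho$. Positivity of $\rho$ gives $\|\rho-P_k\rho P_k\|\lesssim\sqrt{\mu_k}$. We have $\mu_0\lesssim\ip Z\rho\leq g$ and
\[
\mu_{k+1}-\mu_k\lesssim\ip{W_{k+1}}{P_k\rho P_k}\lesssim\|A\rho\|+\sqrt{\mu_k}.
\]
Hence $\mu_k\lesssim g^{2^{-k}}$, which proves the first two bounds. Next, $\delta\equiv\dist(P\rho P,\cL_P)\lesssim\|A(P\rho P)\|\lesssim g^\beta$. If $X\in\cL_P$ is nearest to $P\rho P$, then $X+c\delta\sigma^\circ\geq0$ for a constant $c$. For small $g$, its normalization is an optimal state within $O(g^\beta)$ of $\rho$. For other $g$ the last bound is trivial.\fin

Lemmas \ref{lem:basic} and \ref{lem:error} give the first result.

\begin{theorem}\label{the:all}
For every degradable channel and every $\rho^0>0$, we have $\dist(\rho^N,\Delta^\ast)=o(N^{-\beta})$. In particular, $\dist(\rho^N,\Delta^\ast)=o(N^{-1/2^{d-1}})$.
\end{theorem}

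\subsection{Related works}
The classical algorithm is due to Arimoto \cite{ari} and Blahut \cite{bla}. Its exponential convergence is studied in \cite{ari}, \cite{yu}, and the speed $1/N$ in \cite{nak1}, \cite{nak2}. Quantum versions begin with Nagaoka \cite{nag}. Ramakrishnan et al.\ \cite{ram} introduced (\ref{eq:alg}). They bounded the capacity error by $(\log d)/N$ and proved exponential convergence under a global expansion condition. He, Saunderson and Fawzi \cite{he} recovered these results through mirror descent. The closest recent work is that of Han and Li \cite{han}. They prove eventual exponential convergence for injective degradable channels with a strictly contracting degrading map and a nonsingular optimal input. Our subject is the case of a singular optimal input. Lower bounds for related matrix iterations in quantum zero-sum games are given in \cite{su}.

The construction of the $P_k$ is the facial reduction of Borwein and Wolkowicz \cite{bor}, and the depth is a singularity degree. Lemma \ref{lem:error} is Sturm's argument \cite{stu}, which Theorem \ref{the:KT} makes applicable, and the chain of squares in Section \ref{sec:slow} is modelled on his example. Singularity degree was used to bound the speed of alternating projections in \cite{dru}. The comparison of logarithmic terms in Lemma \ref{lem:support} is in the spirit of \cite{sid}. A block decomposition of the kind used in Section \ref{sec:ea} also appears in the study of second-order coding rates \cite{sec}.

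\section{Taylor expansion along the optimal set}\label{sec:taylor}
In Sections \ref{sec:taylor} and \ref{sec:speed}, $\Phi$ is regular. Put $u_N=A\rho^N$, so that $\|u_N\|\lesssim\sqrt{g_N}$, and decompose
\begin{align}
\log\rho^N+NZ=H_N+y_N,\qquad H_N\in\cL,\quad y_N\in\cL^\perp.\label{eq:split}
\end{align}
The function $\phi$ is smooth and nonnegative on the open set $\{X:\Phi X>0\}$. Let $T(X)$ be its Hessian. At each point $X\in\cL$ of this set, $\phi(X)=0$ and so $\nabla\phi(X)=0$. Thus $T(X)$ vanishes on $\cL$ and, being symmetric, has its range in $\cL^\perp$. By (\ref{eq:growth}), it is positive definite on $\cL^\perp$.

\begin{lemma}\label{lem:taylor}
There is $\delta>0$ with $\Phi\rho^N\geq\delta I$ for all $N$, and
\begin{align}
H_{N+1}-H_N=O(g_N),\qquad y_{N+1}-y_N=-T(\rho^N-u_N)u_N+O(g_N).\label{eq:rec}
\end{align}
\end{lemma}
\pf Take $\sigma\in\Delta^\ast$ with $\Phi\sigma>0$. The bound $D(\Phi\sigma\|\Phi\rho^N)\leq D(\sigma\|\rho^0)$ gives the first assertion. Since $\nabla\phi(\rho)=CI-Z-F(\rho)$, one step of (\ref{eq:alg}) adds $(C-C_N)I-\nabla\phi(\rho^N)$ to (\ref{eq:split}). The first term is $O(g_N)$. Expanding about $\rho^N-u_N\in\cL$, we get $\nabla\phi(\rho^N)=T(\rho^N-u_N)u_N+O(\|u_N\|^2)$, uniformly by the first assertion.\fin

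It follows that $H\equiv\lim H_N$ exists, and
\begin{align}
\|H-H_N\|\lesssim R_N,\qquad\|y_N\|\lesssim1+\sum_{k<N}\sqrt{g_k}.\label{eq:Hy}
\end{align}
Define the strictly concave function
\[
E(\sigma)=S(\sigma)+\ip H\sigma.
\]
Let $\rho^\ast$ be its maximizer on $\Delta^\ast$, and put $V_N=D(\rho^\ast\|\rho^N)$.

\begin{lemma}\label{lem:limit}
We have $\rho^N\to\rho^\ast$, $E(\rho^\ast)=0$ and $R_{N+1}\leq V_N\lesssim R_N$. The support of $\rho^\ast$ is $P$. For every state $\sigma$,
\begin{align}
D(\sigma\|\rho^N)=V_N-E(\sigma)+\ip{H-H_N}{\sigma-\rho^\ast}-\ip{y_N}{A\sigma}+N\ip Z\sigma.\label{eq:key}
\end{align}
\end{lemma}
\pf By (\ref{eq:split}),
\[
D(\sigma\|\rho^N)=-E(\sigma)+\ip{H-H_N}\sigma-\ip{y_N}{A\sigma}+N\ip Z\sigma.
\]
For $\sigma=\rho^\ast$, this gives $V_N\to-E(\rho^\ast)$, so $E(\rho^\ast)\leq0$. For $\sigma=\rho^N$, it gives $E(\rho^N)\to0$, because $g_N=o(1/N)$, $\|u_N\|=o(N^{-1/2})$ and $\|y_N\|=o(N^{1/2})$. All limit points of $\rho^N$ are optimal, so $E(\rho^\ast)\geq0$.

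Hence $E(\rho^\ast)=0$ and $V_N=\ip{H-H_N}{\rho^\ast}\lesssim R_N$. This proves (\ref{eq:key}), and $\rho^N\to\rho^\ast$ by Pinsker's inequality. Lemma \ref{lem:basic} gives $V_N\geq R_{N+1}$. With lower semicontinuity, it also gives $D(\sigma^\circ\|\rho^\ast)<\infty$, so the support of $\rho^\ast$ is $P$.\fin

The speed will be determined by how much $E$ can gain on nearly optimal states. Define
\begin{align}
m(\ep)=\max\{E(\sigma):\sigma\in\Delta(\cX),\ g(\sigma)\leq\ep\}.\label{eq:m}
\end{align}
This function is concave and nondecreasing, with $m(0)=0$. It depends on the run only through $H$.

\begin{lemma}\label{lem:E}
There is $W\in\cL^\perp$ with $\log\rho^\ast=P(H-W)P$ on $P$. For a state $\sigma$ and $\mu=\tr P^\perp\sigma$,
\begin{align}
E(\sigma)\leq\ip W{A\sigma}+\ip{H-W}{\sigma-P\sigma P}+\mu\log(ed/\mu).\label{eq:Ebound}
\end{align}
Consequently $m(\ep)\lesssim\ep^\beta$.
\end{lemma}
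\pf The maximizer $\rho^\ast$ lies in the relative interior of $\Delta^\ast$, so $PHP-\log\rho^\ast$ is orthogonal to the traceless elements of $\cL_P$. Its inner product with $\rho^\ast$ is $E(\rho^\ast)=0$. Thus it belongs to $P\cL^\perp P$, which gives $W$.

By pinching, $S(\sigma)\leq S(P\sigma P)+S(P^\perp\sigma P^\perp)$. The first term is at most $\mu-\ip{\log\rho^\ast}{P\sigma P}$ by Klein's inequality, and the second is at most $\mu\log(d/\mu)$. Adding $\ip H\sigma$ gives (\ref{eq:Ebound}). Lemma \ref{lem:error} gives the last assertion.\fin

\section{Analysis of the convergence speed}\label{sec:speed}
To define the exponent of $m$, we use the following fact.

\medskip
\noindent{\bf Theorem B} (\cite{wil}, \cite{vdd}) {\it A real function on $(0,1)$ that is first-order definable from real constants, $+,\times,<$ and $\exp$ is monotone and continuously differentiable on some interval $(0,\ep_0)$.}
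\medskip

The entropy is definable in this sense through the eigenvalues, and hence so is $m$. If $m\not\equiv0$, concavity gives $m(\ep)>0$ for $\ep>0$ and $0\leq\ep m'(\ep)/m(\ep)\leq1$. Applying Theorem B to this ratio, we can define
\[
\gamma=\lim_{\ep\downarrow0}\frac{\ep m'(\ep)}{m(\ep)}.
\]
Then $m(\ep)=\ep^{\gamma+o(1)}$ and $m(t\ep)/m(\ep)\to t^\gamma$ as $\ep\downarrow0$. If $m\equiv0$, put $\gamma=1$. Lemma \ref{lem:E} shows $\gamma\geq\beta$. The goal of this section is the following two theorems.

\begin{theorem}\label{the:order}
Let $\Phi$ be a regular degradable channel and $\rho^0>0$. If $\gamma<1/2$, let $\ep_N$ be the positive solution of $m(\ep)=N\ep$. Then
\[
C-I_c(\rho^N)\asymp\ep_N=N^{-1/(1-\gamma)+o(1)},\qquad D(\rho^\ast\|\rho^N)\asymp N\ep_N.
\]
If $\gamma\geq1/2$, then $C-I_c(\rho^N)=O(N^{-2+\kappa})$ for every $\kappa>0$.
\end{theorem}

\begin{theorem}\label{the:upper}
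Let $\Phi$ be a regular degradable channel of depth at most $s$, where $s\geq1$, and let $\rho^0>0$. Then, with $\alpha=1/(2^{s+1}-1)$,
\[
\|\rho^N-\rho^\ast\|=O(N^{-\alpha}),\qquad C-I_c(\rho^N)=O(N^{-1-\alpha}).
\]
For $d\geq3$, one can always take $\alpha=1/(2^{d-1}-1)$.
\end{theorem}

\subsection{Convergence speed of the capacity}
We treat two choices of a majorant $\tilde m\geq m$ together. One is $\tilde m=m$ with $\tilde\gamma=\gamma<1/2$. The other is $\tilde m(\ep)=c\ep^{\tilde\gamma}$ with $0<\tilde\gamma<1/2$. In both cases $\tilde m(\ep)/\sqrt\ep$ is decreasing for small $\ep$, and $\tilde m(\ep)=N\ep$ has a unique positive solution $\ep_N$. The sequence $\ep_N$ is regularly varying with index $-1/(1-\tilde\gamma)\in(-2,-1)$. Karamata's theorem \cite{bgt} therefore gives
\begin{align}
\sum_{k=1}^N\sqrt{\ep_k}\asymp N\sqrt{\ep_N},\qquad\sum_{k=1}^Nk\ep_k\asymp N^2\ep_N\to\infty,\qquad\sum_{k\geq N}\ep_k\asymp N\ep_N.\label{eq:kar}
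\end{align}

\begin{lemma}\label{lem:main}
$g_N\lesssim\ep_N$. Hence $R_N\lesssim N\ep_N$ and $\|y_N\|\lesssim N\sqrt{\ep_N}$.
\end{lemma}
\pf Let $T$ be the restriction of $T(\rho^\ast)$ to $\cL^\perp$, and put $Y_k=\frac12\ip{y_k}{T^{-1}y_k}\geq0$. Since $\rho^k\to\rho^\ast$, (\ref{eq:rec}) gives $y_{k+1}-y_k=-Tu_k+o(\sqrt{g_k})$. Thus there are $\delta_k\geq0$ with $\delta_k\to0$ and
\[
Y_{k+1}-Y_k\leq-\ip{y_k}{u_k}+\delta_k\|y_k\|\sqrt{g_k}+O(g_k).
\]
Put $\sigma=\rho^k$ in (\ref{eq:key}) at time $k$, and use (\ref{eq:Hy}) and $V_k\geq R_k-g_k$. For large $k$,
\[
-\ip{y_k}{u_k}=E(\rho^k)-V_k-k\ip Z{\rho^k}+o(R_k)\leq m(g_k)-\tfrac12R_k+g_k.
\]
We sum these inequalities up to $N$. Since $g_k$ is summable and nonincreasing, we obtain
\begin{align}
\tfrac12N^2g_N\leq\sum_{k=1}^NR_k\lesssim1+\sum_{k=1}^Nm(g_k)+\sum_{k=1}^N\delta_k\|y_k\|\sqrt{g_k}.\label{eq:energy}
\end{align}

Suppose that $g_N/\ep_N$ is unbounded. Let $N\to\infty$ along indices with
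\[
b\equiv g_N/\ep_N=\max_{1\leq k\leq N}g_k/\ep_k\to\infty.
\]
There is a fixed $k_0$ such that, for $k_0\leq k\leq N$,
\[
m(g_k)\leq\tilde m(\ep_k)\max\bigl(1,\sqrt{g_k/\ep_k}\bigr)\leq\sqrt b\,k\ep_k.
\]
Also $\|y_k\|\sqrt{g_k}\lesssim b\,k\ep_k$ for $1\leq k\leq N$, by (\ref{eq:Hy}) and (\ref{eq:kar}). So (\ref{eq:energy}) becomes
\[
bN^2\ep_N\lesssim1+\sqrt b\,N^2\ep_N+b\sum_{k=1}^N\delta_kk\ep_k=o(bN^2\ep_N),
\]
a contradiction. The other two bounds follow from (\ref{eq:Hy}) and (\ref{eq:kar}).\fin

\noindent{\bf Proof of Theorem \ref{the:order}:}\ If $\gamma\geq1/2$, apply Lemma \ref{lem:main} to $\tilde m=c\ep^{\tilde\gamma}$ for each $\tilde\gamma\in(0,1/2)$. If $\gamma<1/2$, Lemma \ref{lem:main} with $\tilde m=m$ gives both upper bounds.

For the lower bounds, fix $0<t<1$ and let $\sigma_N$ attain $m(t\ep_N)$. Every limit point of $\sigma_N$ is optimal and has $E\geq0$, so $\sigma_N\to\rho^\ast$. From $D(\sigma_N\|\rho^N)\geq0$, (\ref{eq:key}) and Lemma \ref{lem:main},
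\[
V_N\geq m(t\ep_N)-o(R_N)-\|y_N\|\,\|A\sigma_N\|-Nt\ep_N\geq\bigl(t^\gamma-c\sqrt t-o(1)\bigr)N\ep_N,
\]
where $c$ does not depend on $t$. Since $\gamma<1/2$, a small $t$ gives $R_N\gtrsim V_N\gtrsim N\ep_N$.

Finally, $R_N\leq jNg_N+R_{jN}$ for every integer $j\geq1$. Lemma \ref{lem:main} gives $\limsup_NR_{jN}/(N\ep_N)\leq c'j^{-\gamma/(1-\gamma)}$, with $c'$ independent of $j$. A large fixed $j$ gives $g_N\gtrsim\ep_N$.\fin

\subsection{Convergence speed of $\rho^N\to\rho^\ast$}
Pinsker's inequality would lose half of the exponent. We use the next lemma instead.

\begin{lemma}\label{lem:mixed}
Let $\omega>0$, and let $\cal U$ be a real subspace of Hermitian matrices. For Hermitian $\eta$ near $\omega$,
\[
\|\eta-\omega\|\lesssim\dist(\eta-\omega,{\cal U})+\dist(\log\eta-\log\omega,{\cal U}^\perp).
\]
\end{lemma}
\pf Put $X=\eta-\omega$ and $Y=\log\eta-\log\omega$. The derivative of $\log$ at $\omega$ is positive definite, so $\|X\|^2\lesssim\ip XY$ and $\|Y\|\lesssim\|X\|$. Combine these with $\ip XY\leq\dist(X,{\cal U})\|Y\|+\|X\|\dist(Y,{\cal U}^\perp)$.\fin

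\noindent{\bf Proof of Theorem \ref{the:upper}:}\ By Lemma \ref{lem:E}, we may take $\tilde m=c\ep^\beta$ in Lemma \ref{lem:main}. This gives $g_N\lesssim N^{-1-\alpha}$. Hence $R_N$, $V_N$ and $g_N^\beta$ are all $O(N^{-\alpha})$. Put $\eta=P\rho^NP$. By Lemma \ref{lem:error}, $\|\rho^N-\eta\|$ and $\dist(\eta-\rho^\ast,\cL_P)$ are $O(N^{-\alpha})$.

We now work on $P$. Operator concavity of $\log$ gives $J\equiv\log\eta-P(\log\rho^N)P\geq0$. Since $\tr\eta\leq1$,
\[
\ip{\rho^\ast}J=V_N-D(\rho^\ast\|\eta)\leq V_N.
\]
As $\rho^\ast$ is nonsingular on $P$, we get $\|J\|\lesssim V_N$. Using $PZ=0$, (\ref{eq:split}) and Lemma \ref{lem:E},
\[
\log\eta-\log\rho^\ast=P(y_N+W)P+P(H_N-H)P+J.
\]
The first term is orthogonal to $\cL_P$, and the others are $O(N^{-\alpha})$. Lemma \ref{lem:mixed} with ${\cal U}=\cL_P$ completes the proof.\fin

\section{Channels with the slowest convergence}\label{sec:slow}
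\begin{theorem}\label{the:slow}
For every $d\geq3$, there is a regular degradable channel with input dimension $d$ and a unique optimal input $\rho^\ast$ such that
\[
\|\rho^N-\rho^\ast\|\asymp N^{-\alpha},\qquad C-I_c(\rho^N)\asymp N^{-1-\alpha},\qquad\alpha=\frac1{2^{d-1}-1}.
\]
This holds for $\rho^0=I/d$, and also for almost every initial state.
\end{theorem}

\subsection{Construction of the channel}
Let $\Psi$ be the qubit amplitude damping channel with damping probability $1/3$. Its complement has damping probability $2/3$, so $\Psi$ is degradable \cite{gio}. Its coherent information at ${\rm diag}(1-p,p)$ is $h_2(2p/3)-h_2(p/3)$, where $h_2$ is the binary entropy. At $p=1/2$, this is positive and has derivative $\frac13\log\frac45\neq0$.

By Theorem \ref{the:KT}, the optimal set of $\Psi$ is an affine section of the Bloch ball. It contains no pure state, so it is a single state $\pi>0$. Since $\pi\neq I/2$, its eigenvalues are $1/2\pm w$ with $0<w<1/2$.

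Put $s=d-2$ and $n=2s+1$. On vectors $x=(x_0,\dots,x_{s+1})\in{\mathbb C}^d$, define $n$ linear forms by
\[
\ell_0=x_0,\qquad\ell_{\pm1}=x_0\pm ix_1,\qquad\ell_{\pm k}=x_0-x_{k-1}\pm ix_k\quad(2\leq k\leq s).
\]
For $-s\leq j\leq s$, put $w_j=w$ if $j\neq s$, and $w_s=iw$. Choose $2\times2$ matrices $M_j$ with
\[
M_jM_j^\dagger=\pi,\qquad M_j^\dagger M_j=\begin{pmatrix}1/2&w_j\\ \overline{w_j}&1/2\end{pmatrix}.
\]
This is possible because the two right sides have the same eigenvalues. Define
\[
K_jx=\frac1{\sqrt n}M_j\begin{pmatrix}\ell_j(x)\\x_{s+1}\end{pmatrix}.
\]
The $K_j$ have no common kernel. Let $\cX$ be ${\mathbb C}^d$ with the inner product $(x,x')=\sum_j(K_jx)^\dagger K_jx'$. Adjoints on $\cX$ refer to this inner product, so $\sum_jK_j^\dagger K_j=I$. Our channel and its complement are
\begin{align}
\Phi\rho=\bigoplus_j\Psi(K_j\rho K_j^\dagger),\qquad\Phi^c\rho=\bigoplus_j\Psi^c(K_j\rho K_j^\dagger).\label{eq:channel}
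\end{align}
It is degradable block by block.

\begin{lemma}\label{lem:channel}
Let $e,e'$ be the coordinate vectors of $x_0,x_{s+1}$. The channel {\rm(\ref{eq:channel})} is regular, and its only optimal input is $\rho^\ast=ee^\dagger+e'e'^\dagger$. In Theorem \ref{the:KT}, we can take $\tau=\Phi\rho^\ast$ and $Z=0$.
\end{lemma}
\pf The value $I_c(\rho)$ is the average of the coherent informations of $\Psi$ at the normalized states $K_j\rho K_j^\dagger$, weighted by their traces. So it is at most the capacity of $\Psi$, with equality exactly when every $K_j\rho K_j^\dagger$ is a multiple of $\pi$. We have $K_j\rho^\ast K_j^\dagger=\pi/n$. Thus $\rho^\ast$ is an optimal state and $\Phi\rho^\ast>0$. The gradient for $\Psi$ at its interior maximizer $\pi$ is $CI$, whence $\Phi^\dagger G(\Phi\rho^\ast)=C\sum_jK_j^\dagger K_j=CI$.

Let $\rho=\sum_xxx^\dagger$ be optimal, where the sum runs over finitely many vectors. For every $j$, the equality condition reads
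\begin{align}
\sum_x|\ell_j(x)|^2=\sum_x|x_{s+1}|^2,\qquad\sum_x\ell_j(x)\overline{x_{s+1}}=0.\label{eq:moment}
\end{align}
If $k=1$ or $x_{k-1}=0$, then $|\ell_k|^2+|\ell_{-k}|^2-2|\ell_0|^2=2|x_k|^2$. Hence (\ref{eq:moment}) gives successively $x_1=0,\dots,x_s=0$ for all vectors in the sum. The case $j=0$ then gives $\rho=\rho^\ast$.\fin

\subsection{Calculation of $m(\ep)$}
For small real $\theta$, define $x=x(\theta)$ by
\[
x_0=1,\quad x_{s+1}=0,\quad x_s=\theta,\quad x_{k-1}=1-\sqrt{1-x_k^2}\quad(k=s,\dots,2).
\]
Let $\sigma_\theta$ be $xx^\dagger+e'e'^\dagger$ divided by its trace. Then $\sigma_0=\rho^\ast$. Put $X=d\sigma_\theta/d\theta|_{\theta=0}$.

\begin{lemma}\label{lem:curve}
We have $\Phi X=0$ and $g(\sigma_\theta)=O(\theta^{2^{s+1}})$. Further, $S(\sigma_\theta)=S(\rho^\ast)-a\theta+O(\theta^2)$ with $a>0$.
\end{lemma}
\pf By construction, $|\ell_j(x)|=1$ for $j\neq\pm1$, while $|\ell_{\pm1}(x)|^2=1+x_1^2$ and $x_1^2=O(\theta^{2^s})$. Also
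\[
K_j(xx^\dagger+e'e'^\dagger)K_j^\dagger=\frac1nM_j\,{\rm diag}(|\ell_j(x)|^2,1)\,M_j^\dagger.
\]
So the normalizing trace is $1+O(\theta^{2^s})$, and $\Phi\sigma_\theta=\tau+O(\theta^{2^s})$. This gives $\Phi X=0$ and $g(\sigma_\theta)\leq D(\Phi\sigma_\theta\|\tau)=O(\theta^{2^{s+1}})$.

The nonzero eigenvalues of $xx^\dagger+e'e'^\dagger$ are those of the Gram matrix of $x,e'$. Its diagonal entries are $1/2+O(\theta^2)$, and
\[
(x,e')=\frac1n\sum_j\overline{\ell_j(x)}\,w_j=\frac wn\bigl\{(n-1+\theta)+i(1+\theta)\bigr\}+O(\theta^2).
\]
At $\theta=0$, the modulus $|(x,e')|$ lies in $(0,1/2)$ and has positive derivative. The eigenvalues are $1/2\pm|(x,e')|+O(\theta^2)$, so the entropy has negative derivative.\fin

\begin{lemma}\label{lem:mexample}
If $\ip X{\log\rho^0}\neq a$, then $m(\ep)\asymp\ep^\beta$ as $\ep\downarrow0$.
\end{lemma}
\pf Both $I$ and $F(\rho^N)$ lie in the range of $\Phi^\dagger$, so $\ip X{\log\rho^N}$ does not depend on $N$. Since $X\in\ker\Phi\subset\cL$ and $Z=0$, we get $\ip XH=\ip X{\log\rho^0}$. Thus
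\[
E(\sigma_\theta)=\bigl(\ip X{\log\rho^0}-a\bigr)\theta+O(\theta^2).
\]
Take $\theta=\pm c\ep^\beta$, with $c$ so small that $g(\sigma_\theta)\leq\ep$ and with the sign that makes the first term positive. This gives $m(\ep)\gtrsim\ep^\beta$. The reverse bound is Lemma \ref{lem:E}.\fin

\noindent{\bf Proof of Theorem \ref{the:slow}:}\ Since $\tr X=0$, the condition of Lemma \ref{lem:mexample} holds at $\rho^0=I/d$. By analyticity, it holds almost everywhere. Under this condition $\gamma=\beta<1/2$, and Theorem \ref{the:order} gives $g_N\asymp N^{-1-\alpha}$ and $V_N\asymp N^{-\alpha}$. In view of Theorem \ref{the:upper}, only the lower bound on $\|\rho^N-\rho^\ast\|$ remains.

Put $r_N=N^{(1-\alpha)/2}$. By Lemma \ref{lem:main}, $y_N/r_N$ is bounded. Its limit points are negative semidefinite, because $y_N=\log\rho^N-H_N\leq-H_N$. Therefore $y_N=y_N'+o(r_N)$ with $y_N'\in\cL^\perp$ and $y_N'\leq0$. Since $\ip{y_N'}{u_N}=\ip{y_N'}{\rho^N}\leq0$,
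\[
\ip{y_N}{u_N}\leq o(r_N\sqrt{g_N})=o(N^{-\alpha}).
\]
Now (\ref{eq:key}) with $\sigma=\rho^N$ gives
\[
E(\rho^N)=V_N-\ip{y_N}{u_N}+o(R_N)\gtrsim N^{-\alpha}.
\]
In (\ref{eq:Ebound}) with $\sigma=\rho^N$, the first two terms are $O(\|\rho^N-\rho^\ast\|)$, and the last is $O(N^{-2\alpha}\log N)$ by Lemma \ref{lem:error}. Hence $\|\rho^N-\rho^\ast\|\gtrsim N^{-\alpha}$.\fin

\begin{example}\rm
For $d=3$, the channel uses the three forms $x_0$, $x_0\pm ix_1$ and has output dimension $6$. The input state converges at the speed $N^{-1/3}$, and the capacity at the speed $N^{-4/3}$. For a two-qubit input, the speeds are $N^{-1/7}$ and $N^{-8/7}$. For a three-qubit input, the number of iterations needed to come within a small distance $\ep$ of $\rho^\ast$ is of order $\ep^{-127}$.
\end{example}

\begin{remark}\rm
By Theorem \ref{the:slow}, there is no $\kappa>0$ such that the capacity error is $O(N^{-1-\kappa})$ for all degradable channels. Thus the exponent in the bound $(\log d)/N$ of \cite{ram} cannot be improved uniformly in $d$, even with a constant that depends on the channel.
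\end{remark}

\section{The speed $O(1/N)$ for the entanglement-assisted capacity}\label{sec:ea}
Now let $\Psi$ be an arbitrary channel on $\cX$, with useless dimensions of its output and environment removed. Its entanglement-assisted capacity $C_E$ is the maximum of
\[
I_E(\rho)=S(\rho)+S(\Psi\rho)-S(\Psi^c\rho),
\]
see \cite{ben}. The standard algorithm of \cite{ram} for $C_E$, with step size $1/2$, is (\ref{eq:alg}) for
\[
\Phi\rho=\tfrac12\rho\oplus\tfrac12\Psi\rho,\qquad\Phi^c\rho=\tfrac12\tr\rho\oplus\tfrac12\Psi^c\rho.
\]
This channel is degradable and has $I_c=I_E/2$, so Lemma \ref{lem:basic} applies. It need not be regular.

\begin{theorem}\label{the:ea}
For every $\Psi$, the run from $\rho^0=I/d$ converges to an optimal state $\rho^\ast$, and
\[
\|\rho^N-\rho^\ast\|=O(1/N),\qquad C_E-I_E(\rho^N)=O(1/N^2).
\]
\end{theorem}

Choose an orthogonal decomposition $\cX=\bigoplus_i\cX_i$, with as many nonzero blocks as possible, such that $\Psi^c$ sends states on different blocks to orthogonal states. The Stinespring isometry sends the blocks into orthogonal subspaces of the environment. Hence $F(\rho)$ is block diagonal whenever $\rho$ is, and all $\rho^N$ are block diagonal. Let $\rho^\ast$ be a limit point of $\rho^N$. It is optimal by Lemma \ref{lem:basic}. Put $\omega=\Psi\rho^\ast$, and write $h_0,\Gamma_0$ for the functions $h,\Gamma$ formed with $\Theta=\Psi^c$.

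\begin{lemma}\label{lem:blocks}
We have $\omega>0$. There are nonsingular states $\tau_i$ on $\cX_i$ and numbers $z_i\geq0$ such that, for $\rho=\bigoplus_i\lambda_i\rho_i\in\Delta(\cX)$ with $\rho_i\in\Delta(\cX_i)$,
\begin{align}
C_E-I_E(\rho)=D(\Psi\rho\|\omega)+\sum_i\lambda_i\{z_i+\Gamma_0(\rho_i\|\tau_i)\}.\label{eq:blocks}
\end{align}
Moreover, $\Gamma_0(\rho_i\|\tau_i)\gtrsim\|\rho_i-\tau_i\|^2$.
\end{lemma}
\pf Suppose that $\omega$ is singular, and mix $\rho^\ast$ with $I/d$ at weight $t$. By (\ref{eq:logsing}), the output entropy gains order $t\log(1/t)$, while the concave function $h_0$ loses at most $O(t)$. This contradicts optimality, so $\omega>0$.

Consider the concave function
\[
f(\rho)=h_0(\rho)-\ip{\Psi\rho}{\log\omega}=I_E(\rho)+D(\Psi\rho\|\omega).
\]
We have $f(\rho^\ast)=C_E$ and $f((1-t)\rho^\ast+t\rho)\leq C_E+O(t^2)$. By concavity, $f\leq C_E$ on $\Delta(\cX)$. The choice of blocks gives $f(\bigoplus\lambda_i\rho_i)=\sum\lambda_if(\rho_i)$.

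Let $\tau_i$ maximize $f$ on $\Delta(\cX_i)$, and put $z_i=C_E-f(\tau_i)$. By Lemma \ref{lem:support}(a), a singular maximizer would split $\cX_i$ into two smaller blocks. So all maximizers are nonsingular. Stationarity at $\tau_i$ gives $f(\tau_i)-f(\rho_i)=\Gamma_0(\rho_i\|\tau_i)$, and (\ref{eq:blocks}) follows.

By Theorem A and its converse, the maximizers are the states in a linear space, and $\Gamma_0(\rho_i\|\tau_i)$ dominates a multiple of the squared distance to that space. Since the space contains no singular state, it is ${\mathbb R}\tau_i$. This proves the last assertion.\fin

\noindent{\bf Proof of Theorem \ref{the:ea}:}\ By Lemma \ref{lem:blocks}, the block diagonal optimal states form the polytope
\[
\cP=\Bigl\{\bigoplus_i\lambda_i\tau_i:\lambda_i\geq0,\ \sum_i\lambda_i\Psi\tau_i=\omega,\ \sum_i\lambda_iz_i=0\Bigr\}.
\]
Write $\rho^N=\bigoplus\lambda_i^N\rho_i^N$. The same lemma and Pinsker's inequality show that $\bigoplus\lambda_i^N\tau_i$ is within $O(\sqrt{g_N})$ of $\rho^N$ and violates the equations of $\cP$ by $O(\sqrt{g_N})$. By Hoffman's theorem \cite{hof}, the distance to a nonempty polyhedron is at most a constant times the violation of its constraints. Hence $\dist(\rho^N,\cP)\lesssim\sqrt{g_N}$.

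Let $P$ now be the projection onto the blocks used by elements of $\cP$. Some element has support $P$, so Lemma \ref{lem:basic} gives $\rho^N\geq\delta P$ with a fixed $\delta>0$. For $\sigma\in\cP$, it follows that $\sigma\leq(1+\|\sigma-\rho^N\|/\delta)\rho^N$. Operator monotonicity of $\log$ then gives
\[
D(\sigma\|\rho^N)\leq\|\sigma-\rho^N\|/\delta.
\]
For $\sigma=\rho^\ast$, this and (\ref{eq:fejer}) show $\rho^N\to\rho^\ast$. For the $\sigma\in\cP$ nearest to $\rho^N$, it shows $R_N=g_N+R_{N+1}\lesssim\sqrt{g_N}$, that is,
\[
R_{N+1}\leq R_N-cR_N^2
\]
with $c>0$. This is the scalar second-order recurrence of \cite{nak2}, as an inequality. While the terms are positive, it gives $1/R_{N+1}\geq1/R_N+c$. Thus $R_N=O(1/N)$ and $g_{2N}\leq R_N/N=O(1/N^2)$. Therefore $g_N=O(1/N^2)$ and $\dist(\rho^N,\cP)=O(1/N)$.

Finally, let $\sigma=\bigoplus\lambda_i\tau_i\in\cP$. Then
\[
2\Gamma(\Phi\sigma\|\Phi\rho^k)=D(\omega\|\Psi\rho^k)+\sum_i\lambda_i\Gamma_0(\tau_i\|\rho_i^k)\lesssim g_k.
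\]
Indeed, $\omega>0$ and $\rho^k\geq\delta P$, so each term is at most a constant times a squared distance that is $O(g_k)$ by Lemma \ref{lem:blocks}. Summing (\ref{eq:fejer}) over $k\geq N$ gives
\[
\ip\sigma{\log\rho^\ast-\log(P\rho^NP)}=O(R_N)=O(1/N).
\]
Lemma \ref{lem:mixed} on $P$, with $\cal U$ the linear span of $\cP$, now gives $\|P\rho^NP-\rho^\ast\|=O(1/N)$. Also $\|\rho^N-P\rho^NP\|\leq\dist(\rho^N,\cP)=O(1/N)$.\fin

\begin{remark}\rm
For a classical channel, (\ref{eq:blocks}) holds with one-dimensional blocks by the Kuhn-Tucker condition. The original algorithm satisfies Lemma \ref{lem:basic}, with $\Gamma$ replaced by the divergence of the output distributions. So the same proof gives $\|\lambda^N-\lambda^\ast\|=O(1/N)$ for every channel matrix and every positive initial distribution, without the rank condition or the assumptions (i)--(iv) of \cite{nak2}. This is an upper bound, and it does not identify the limit of $N(\lambda^N-\lambda^\ast)$.
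\end{remark}

\section{Conclusion and future issues}
The bound $O(1/N)$ on the input extends from classical channels to the entanglement-assisted capacity of all quantum channels, for the standard initial state. For the quantum capacity of regular degradable channels with $d\geq3$, the sharp worst-case order is $N^{-1/(2^{d-1}-1)}$.

Two issues remain. First, over all degradable channels, we have located the worst-case exponent of $\dist(\rho^N,\Delta^\ast)$ only between $1/2^{d-1}$ and $1/(2^{d-1}-1)$. By Theorems \ref{the:all} and \ref{the:upper}, a channel slower than (\ref{eq:channel}) would have to be non-regular and of depth exactly $d-2$. We do not know whether one exists. Second, for the fast runs with $\gamma\geq1/2$, Theorem \ref{the:order} gives only an upper bound.

\begin{thebibliography}{99}
\bibitem{ari} S. Arimoto, ``An algorithm for computing the capacity of arbitrary discrete memoryless channels,'' IEEE Trans. Inf. Theory, vol. 18, 1972.
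\bibitem{ben} C. H. Bennett, P. W. Shor, J. A. Smolin and A. V. Thapliyal, ``Entanglement-assisted capacity of a quantum channel and the reverse Shannon theorem,'' IEEE Trans. Inf. Theory, vol. 48, 2002.
\bibitem{bgt} N. H. Bingham, C. M. Goldie and J. L. Teugels, {\it Regular Variation}, Cambridge Univ. Press, 1987.
\bibitem{bla} R. E. Blahut, ``Computation of channel capacity and rate-distortion functions,'' IEEE Trans. Inf. Theory, vol. 18, 1972.
\bibitem{bor} J. M. Borwein and H. Wolkowicz, ``Regularizing the abstract convex program,'' J. Math. Anal. Appl., vol. 83, 1981.
\bibitem{dev} I. Devetak and P. W. Shor, ``The capacity of a quantum channel for simultaneous transmission of classical and quantum information,'' Commun. Math. Phys., vol. 256, 2005.
\bibitem{vdd} L. van den Dries, {\it Tame Topology and O-minimal Structures}, Cambridge Univ. Press, 1998.
\bibitem{dru} D. Drusvyatskiy, G. Li and H. Wolkowicz, ``A note on alternating projections for ill-posed semidefinite feasibility problems,'' Math. Program., vol. 162, 2017.
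\bibitem{gio} V. Giovannetti and R. Fazio, ``Information-capacity description of spin-chain correlations,'' Phys. Rev. A, vol. 71, 2005.
\bibitem{han} J. Han and Y. Li, ``Convergence analysis of the quantum Blahut-Arimoto algorithm and the contraction coefficient of qubit amplitude-damping channels,'' arXiv:2610.29373, 2026.
\bibitem{he} K. He, J. Saunderson and H. Fawzi, ``A Bregman proximal perspective on classical and quantum Blahut-Arimoto algorithms,'' arXiv:2306.04492, 2023.
\bibitem{hof} A. J. Hoffman, ``On approximate solutions of systems of linear inequalities,'' J. Res. Nat. Bur. Standards, vol. 49, 1952.
\bibitem{jun} M. Junge, R. Renner, D. Sutter, M. M. Wilde and A. Winter, ``Universal recovery maps and approximate sufficiency of quantum relative entropy,'' Ann. Henri Poincar\'e, vol. 19, 2018.
\bibitem{nag} H. Nagaoka, ``Algorithms of Arimoto-Blahut type for computing quantum channel capacity,'' Proc. IEEE ISIT, 1998.
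\bibitem{nak1} K. Nakagawa, Y. Takei, S. Hara and K. Watabe, ``Analysis of the convergence speed of the Arimoto-Blahut algorithm by the second-order recurrence formula,'' IEEE Trans. Inf. Theory, vol. 67, 2021.
\bibitem{nak2} K. Nakagawa, Y. Takei and S. Hara, ``On a proof of the convergence speed of a second-order recurrence formula in the Arimoto-Blahut algorithm,'' arXiv:2209.04961, 2022.
\bibitem{ram} N. Ramakrishnan, R. Iten, V. B. Scholz and M. Berta, ``Computing quantum channel capacities,'' IEEE Trans. Inf. Theory, vol. 67, 2021.
\bibitem{roc} R. T. Rockafellar, {\it Convex Analysis}, Princeton Univ. Press, 1970.
\bibitem{sec} ``Second-order entanglement-assisted classical capacity,'' arXiv:2612.20511, 2026.
\bibitem{sid} V. Siddhu, ``Entropic singularities give rise to quantum transmission,'' Nature Commun., vol. 12, 2021.
\bibitem{stu} J. F. Sturm, ``Error bounds for linear matrix inequalities,'' SIAM J. Optim., vol. 10, 2000.
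\bibitem{su} Y. Su, E.-V. Vlatakis-Gkaragkounis and P. Xiong, ``Average- and last-iterate lower bounds for optimistic matrix mirror-prox in quantum zero-sum games,'' arXiv:2609.38835, 2026.
\bibitem{wil} A. J. Wilkie, ``Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function,'' J. Amer. Math. Soc., vol. 9, 1996.
\bibitem{yu} Y. Yu, ``Squeezing the Arimoto-Blahut algorithm for faster convergence,'' IEEE Trans. Inf. Theory, vol. 56, 2010.
\end{thebibliography}
\end{document}
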